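# A Horizon-Free Approximation Scheme for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of solving a discounted Markov Decision Process (MDP) grows, for all general methods we know of, with the horizon $1/(1-\gamma)$ or with the bit length of the transition probabilities. We show that regularization removes both dependencies. For an MDP with $m$ state-action pairs, we compute a policy with relative error $\epsilon$ in $\mathrm{poly}(m)\log(2/\epsilon)$ arithmetic operations, whatever the discount factor, the transitions and the rewards. The scheme also solves regularized and average-reward MDPs. It rests on two facts. A logarithmic barrier turns any positive policy into one with a small concentrability coefficient. This coefficient is then roughly squared when all transition and action probabilities are squared, so one regularized solve suffices to square the horizon. The scheme runs in polynomial time even when probabilities are given in floating point, with binary exponents. As a consequence, approximating the value of an undiscounted zero-sum stochastic game is in $\mathrm{NP}\cap\mathrm{coNP}$, whereas previous bounds required an NP oracle.

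## 1. Introduction

Every classical way of solving an MDP pays for the horizon. Value iteration needs a number of iterations linear in $1/(1-\gamma)$. The known polynomial bounds for policy iteration contain the same factor (Ye, 2011; Scherrer, 2016), and without it policy iteration can take exponential time (Fearnley, 2010; Hollanders et al., 2012; Zhong & Ye, 2026). Interior point methods reduce the factor to $\log\frac1{1-\gamma}$, for exact solutions (Ye, 2005; Graur et al., 2026) as well as approximate ones (van den Brand et al., 2021). Bounds that depend on the size of the MDP alone are known for special classes, such as deterministic MDPs (Madani et al., 2009; Post & Ye, 2015). Truncating the horizon does not help in general, since a transition of probability $\sqrt{1-\gamma}$ can determine the value.

Geist et al. (2019) built a general theory of regularized MDPs. Their bounds for regularized dynamic programming match the unregularized ones, which leaves open what regularization gains. They suggest that more stochastic policies could have lower concentrability coefficients. Here, we turn this suggestion into an algorithm. We compute a regularized policy whose occupancy covers that of every other policy up to a factor $2m$, at a cost that depends on $m$ only. Starting from this policy, a fixed number of further steps halves the error.

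The main result is Thm. 2. With $\mathrm{poly}(m)\log(2/\epsilon)$ arithmetic operations and comparisons, we find a deterministic policy $\pi$ such that, at every state,
$$v_*-v_\pi\le\epsilon\,\big(v_*-\min_\sigma v_\sigma\big).$$
For nonnegative rewards, this gives $v_\pi\ge(1-\epsilon)v_*$. To our knowledge, no polynomial bound independent of $\gamma$ and of the transitions was known for general MDPs, even for $\epsilon=\frac12$. The guarantee is approximate. Whether an exactly optimal policy can be found in strongly polynomial time remains open.

After some background, we study a barrier-regularized policy iteration scheme (Sec. 3), use it to remove the horizon (Sec. 4), and apply the result to stochastic games (Sec. 5). Proofs are given in the appendix.

## 2. Background

We write $\Delta_X$ for the set of distributions over a finite set $X$. Except in Sec. 5, we count the operations $+,-,\times,\div$ and comparisons on real numbers. No logarithm, root or integer part is available as a primitive.

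### 2.1. Regularized MDPs

An MDP $\{\mathcal S,\mathcal A,P,r,\gamma\}$ has $n$ states, at least two actions, and $m=n|\mathcal A|$ state-action pairs $e=(s,a)$. We view discounting as a transition to an exit state $\partial$. A *kernel* $p$ gives, for each pair $e$, a distribution $p(\cdot|e)$ over $\mathcal S\cup\{\partial\}$ with $p(\partial|e)>0$. The MDP corresponds to $p(s'|e)=\gamma P(s'|e)$ and $p(\partial|e)=1-\gamma$. We also use kernels whose exit probability depends on $e$. For $u\in\mathbb R^{\mathcal S}$, we write $[pu](e)=\sum_{s'\in\mathcal S}p(s'|e)u(s')$.

Let $\Omega:\Delta_{\mathcal A}\to[L_\Omega,U_\Omega]$ be convex and continuous, with $\Omega=0$ in the unregularized case. For $\mu\in\Delta_{\mathcal A}$, let $\ell_s(\mu)=\langle\mu,r(s,\cdot)\rangle-\Omega(\mu)$. The value $v_{\pi,\Omega}$ of a policy $\pi=(\pi_s)_{s\in\mathcal S}$ is the fixed point of the regularized evaluation operator
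$$[T_{\pi,\Omega}u](s)=\ell_s(\pi_s)+\langle\pi_s,[pu](s,\cdot)\rangle,$$
and $v_{*,\Omega}=\max_\pi v_{\pi,\Omega}$. We drop the subscript when $\Omega=0$. Evaluating $\Omega$ counts as one operation, and so does computing a regularized greedy action, that is, a maximizer of $\langle\mu,q\rangle-\Omega(\mu)$.

Fix an initial state $s_0$, and remove the states that cannot be reached from it. Let $d_\pi(s)$ be the expected number of visits to $s$ before exit, and let $f_\pi(s,a)=d_\pi(s)\pi(a|s)$ be the *occupancy* of $\pi$. A policy is *positive* if all its probabilities are positive, in which case $f_\pi>0$. The objective is $R(\pi)=v_{\pi,\Omega}(s_0)$, and its maximum is $R_*$.

We use three standard facts (Puterman, 1994; Kakade & Langford, 2002). First, for any policy $\sigma$ and any $u\in\mathbb R^{\mathcal S}$,
$$R(\sigma)-u(s_0)=\sum_s d_\sigma(s)\,[T_{\sigma,\Omega}u-u](s).\tag{1}$$
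Second, a convex combination $f$ of occupancies is the occupancy of the policy $\pi(a|s)\propto f(s,a)$. Third, when $\Omega=0$, a deterministic policy that is greedy for $v_\pi$ has value at least $v_\pi$. In particular, $\max_\sigma f_\sigma(e)$ is attained by a deterministic policy.

**Definition 1** (Concentrability). The concentrability coefficient of a positive policy $\pi$ for the kernel $p$ is
$$C_p(\pi)=\max_\sigma\max_e\frac{f_\sigma(e)}{f_\pi(e)}.$$
We call $\pi$ *centered* if $\sum_e f_\sigma(e)/f_\pi(e)\le2m$ for every policy $\sigma$.

A centered policy satisfies $C_p(\pi)\le 2m$. The uniform policy can have a coefficient of order $1/(1-\gamma)$, for example when one action stays in a state and the other leaves it forever.

### 2.2. Occupancies as ratios of polynomials

The next lemma is a form of the matrix-tree theorem (Chaiken, 1982; Freidlin & Wentzell, 1984). What matters is that no minus sign appears.

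**Lemma 1.** *We have $f_\pi(e)=N_e/D$ with $D>0$, where $N_e$ and $D$ are sums of at most $m^n$ monomials with coefficient one. The lists of monomials do not depend on $p$ or $\pi$. Each monomial contains exactly one factor $\pi(\cdot|s)$ for each state $s$. Its other factors are distinct entries of $p$: there are $n-1$ of them in $N_e$, and $n$ in $D$.*

Two consequences will be used repeatedly.

- The formula remains valid if each $\pi_s$ is multiplied by a positive constant.
- If every entry of $p$ and $\pi$ changes by a factor in $[1/\kappa,\kappa]$, then $f_\pi(e)$ changes by a factor in $[\kappa^{-4n},\kappa^{4n}]$.

## 3. Barrier-Regularized Policy Iteration

For $t\ge0$, we add a logarithmic barrier on the occupancy to the objective:
$$\Phi_t(\pi)=tR(\pi)+\sum_e\ln f_\pi(e).$$
The scheme $\mathrm{BPI}(t)$ starts from a positive policy $\pi$ and repeats the following steps, with $f=f_\pi$ and $\beta=\frac1{8m}$.

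1. **Evaluation.** Compute the value $u$ of $\pi$ with the bonus $1/f$:
$$u(s)=t\ell_s(\pi_s)+\Big\langle\pi_s,\tfrac1{f(s,\cdot)}+[pu](s,\cdot)\Big\rangle .$$
2. **Greedy step.** At each state $s$, maximize over $\mu\in\Delta_{\mathcal A}$ the same expression with half of the bonus:
$$t\ell_s(\mu)+\Big\langle\mu,\tfrac1{2f(s,\cdot)}+[pu](s,\cdot)\Big\rangle .$$
If the maximum is at most $u(s)$ at every state, stop.
3. **Update.** Otherwise, pick a state $s$ where it exceeds $u(s)$, with maximizer $\mu$. Set
$$\pi_s\leftarrow\frac{\pi_s+\alpha\mu}{1+\alpha},\qquad \alpha=\frac\beta x,\qquad x=\sum_a\frac{\mu(a)}{\pi(a|s)}.$$

An iteration costs $O(n^3+nm)$ operations. When $\Omega=0$ or $t=0$, we can take $\mu$ deterministic. The update then multiplies the weight of one action by $1+\beta$.

### 3.1. Related algorithms

The barrier equals $\sum_{s,a}\ln\pi(a|s)+|\mathcal A|\sum_s\ln d_\pi(s)$. It thus combines a regularizer on the policy, of strength inversely proportional to $d_\pi(s)$, with an exploration term. The maximizers of $\Phi_t$ form the central path of the linear program of the MDP, as in interior point methods (Ye, 2005). The update is conservative in the sense of Kakade & Langford (2002).

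Maximizing a concave function of the occupancy in order to cover other policies is a known idea in exploration (Hazan et al., 2019; Foster et al., 2021; Amortila et al., 2024). We claim no novelty for it. We give a separate analysis because we need bounds in which no numerical parameter of the MDP appears.

### 3.2. Analysis

**Proposition 1.** *Each update of $\mathrm{BPI}(t)$ increases $\Phi_t$ by at least $\frac1{64m}$. When the scheme stops at $\pi$, every policy $\sigma$ satisfies*
$$t\big(R(\sigma)-R(\pi)\big)+\frac12\sum_e\frac{f_\sigma(e)}{f_\pi(e)}\le m.\tag{2}$$
*In particular, $\mathrm{BPI}(0)$ started from $\pi_0$ returns a centered policy after at most $64m^2\ln C_p(\pi_0)$ updates.*

From a centered policy, we solve the MDP by running $\mathrm{BPI}(t)$ and doubling $t$.

**Proposition 2.** *Let $\epsilon\in(0,1)$. Given a centered policy, $O(m^2\log(m/\epsilon))$ iterations suffice to find:*

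*(i) when $\Omega=0$, a deterministic policy $\pi$ with $R_*-R(\pi)\le\epsilon\,(R_*-\min_\sigma R(\sigma))$;*

*(ii) for any $\Omega$, a policy $\pi$ with $R_*-R(\pi)\le\epsilon G$, where $G$ is any known upper bound on $R_*-\min_\sigma R(\sigma)$.*

The horizon therefore matters only for finding a centered policy. Running $\mathrm{BPI}(0)$ from the uniform policy gives a bound proportional to the logarithm of its concentrability coefficient. This is the factor that we remove next.

## 4. Squaring the Horizon

Consider a sum of $M$ nonnegative terms. Squaring each term squares the sum, up to a factor $M$. By Lemma 1, squaring all probabilities thus squares all occupancies, up to a factor that depends only on the size of the MDP.

**Lemma 2** (Squaring). *Let $p,p'$ be kernels with the same support, and let $\pi,\pi'$ be positive policies. Assume that, entry by entry,*
$$\kappa^{-1}p^2\le p'\le\kappa p^2\qquad\text{and}\qquad\kappa^{-1}\pi^2\le\pi'\le\kappa\pi^2 .$$
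*Then $C_{p'}(\pi')\le\big(\kappa^{4n}m^n\,C_p(\pi)\big)^2$.*

If $\pi$ is centered and $\kappa=\mathrm{poly}(m)$, the new coefficient is exponential in $n\log m$. As Prop. 1 only pays for its logarithm, the policy can be centered again at a cost that depends only on $m$.

### 4.1. A doubly logarithmic bound

For each nonzero entry of $p$, let $z$ be a nonnegative integer with $|z+\log_2p|\le2$. Let $p_k$ be the kernel with the same support as $p$ and with rows proportional to the weights
$$w_k=2^{-\lfloor z/2^k\rfloor}.$$
Let $K$ be the smallest integer such that all $z$ are below $2^K$. Then $p_K$ is uniform on the support of each row, and $p_0$ is close to $p$. The scheme is as follows.

1. Run $\mathrm{BPI}(0)$ on $p_K$ from the uniform policy.
2. For $k=K-1,\dots,0$, replace $\pi(a|s)$ by $\pi(a|s)^2/\sum_b\pi(b|s)^2$, and run $\mathrm{BPI}(0)$ on $p_k$.
3. Run $\mathrm{BPI}(0)$ on $p$.

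**Theorem 1.** *Let $p_{\min}$ be the smallest nonzero entry of $p$. This scheme returns a centered policy after*
$$O\Big(nm^2\log m\cdot\log\log\frac4{p_{\min}}\Big)$$
*iterations. Forming the kernels takes $O(nm\log\log\frac4{p_{\min}})$ operations.*

Both $1-\gamma$ and the transition probabilities now enter through a double logarithm.

### 4.2. Removing the numerical parameters

Up to a factor $2^{O(n\log m)}$, an occupancy is determined by the largest monomials in Lemma 1. Comparing two monomials amounts to finding the sign of a small integer combination of exponents. We can therefore replace the exponents by short integers that give the same signs. The following lemma is due to Frank & Tardos (1987). We recall its proof to check that it only needs sign queries.

**Lemma 3.** *Let $\zeta\in\mathbb R^N$, and let $Q\ge1$ be an integer. One can compute $z\in\mathbb Z^N$, with entries of $\mathrm{poly}(N,\log Q)$ bits, such that*
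$$\operatorname{sign}\langle b,z\rangle=\operatorname{sign}\langle b,\zeta\rangle\quad\text{for all }b\in\mathbb Z^N\text{ with }\|b\|_1\le Q.$$
*The algorithm takes $\mathrm{poly}(N,\log Q)$ time. It accesses $\zeta$ only by asking for the sign of $\langle b,\zeta\rangle$, for integer vectors $b$ of polynomial bit length.*

We apply Thm. 1 to the kernel with compressed exponents. For each pair, we extract a deterministic policy that nearly maximizes its occupancy. The mixture of these policies covers the original MDP, which leads to the main result.

**Theorem 2.** *There is a deterministic algorithm that, given any discounted MDP and $\epsilon\in(0,1)$, uses $\mathrm{poly}(m)\log(2/\epsilon)$ operations and returns:*

*(i) when $\Omega=0$, a deterministic policy $\pi$ such that, at every state,*
$$v_*-v_\pi\le\epsilon\,\big(v_*-\min_\sigma v_\sigma\big);$$

*(ii) for any $\Omega$, a policy $\pi$ such that, at every state,*
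$$(1-\gamma)(v_{*,\Omega}-v_{\pi,\Omega})\le\epsilon\,(\max r-\min r+U_\Omega-L_\Omega).$$

*The polynomial does not depend on $\gamma$, $P$, $r$ or $\Omega$.*

Since the discount factor is free, it can be taken as close to one as needed. This gives the average-reward case, with no assumption on communication, diameter or mixing.

**Corollary 1.** *For any MDP with rewards in $[0,1]$, one can compute in $\mathrm{poly}(m)\log(2/\epsilon)$ operations a deterministic policy whose average reward is within $\epsilon$ of the optimal one from every state.*

### 4.3. Related works

Approximation schemes whose operation count ignores the numerical data are known for matrix scaling (Linial et al., 2000) and for Forster transforms (Diakonikolas et al., 2023). Thm. 2 is a result of this kind for MDPs.

Revealing the data one bit at a time is the classical scaling method (Edmonds & Karp, 1972). Here it is applied to the exponents of the probabilities. Reading occupancies through their largest monomials goes back to Freidlin & Wentzell (1984), and Solan (2003) used their formula to bound the effect of relative perturbations on values.

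Allamigeon et al. (2018) showed that log-barrier methods are not strongly polynomial for general linear programs. This does not conflict with our result. We reach the center by deforming the constraints, and we follow the central path only to a relative accuracy $\epsilon$.

## 5. Floating-Point MDPs and Stochastic Games

Counting real operations could hide computations on very long numbers. We now show that the scheme of Thm. 1 is also efficient in the Turing model, even for a succinct input.

A *floating-point number* is a number $a2^{z}$, where $a\ge0$ and $z$ are integers written in binary. An input of length $L$ can thus describe probabilities that are doubly exponentially small in $L$. On such an input, a bound proportional to $\log\frac1{1-\gamma}$ is exponential.

**Theorem 3.** *Let $\Omega=0$. Suppose that the rewards are nonnegative floating-point numbers, and that each row of the kernel is specified by floating-point weights to which it is proportional. Then one can compute a policy $\pi$ with $R(\pi)\ge(1-\epsilon)R_*$, together with an estimate of $R_*$ of relative error at most $\epsilon$, in time polynomial in the input length and in $\log(1/\epsilon)$.*

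Such MDPs arise naturally in zero-sum stochastic games. Consider a finite game with simultaneous moves, rational data of total length $L$, and rewards in $[0,1]$. Let $V_\lambda$ be its value for the discount factor $1-\lambda$, normalized to lie in $[0,1]$. We use three known results.

- For each $\lambda\in(0,1)$, both players have optimal stationary strategies (Shapley, 1953).
- The limit $V_0=\lim_{\lambda\to0}V_\lambda$ exists (Bewley & Kohlberg, 1976), and it is the value of the undiscounted game (Mertens & Neyman, 1981).
- There is a polynomial $q$ such that $\|V_\lambda-V_0\|_\infty\le2^{-j}$ for $\lambda=2^{-2^{q(L+j)}}$ (Hansen et al., 2011; Oliu-Barton, 2021).

Good strategies may need doubly exponentially small probabilities. Frederiksen & Miltersen (2013) represented them in floating point and showed how to evaluate the resulting Markov chains. This placed the approximation of concurrent reachability games in $\mathrm{TFNP}^{\mathrm{NP}}$. Bounds at the same level were later obtained for undiscounted and limit values (Bose et al., 2024; Asadi et al., 2024). In this approach, the NP oracle serves to find a best response to a given strategy. That is a floating-point MDP, which Thm. 3 solves directly.

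**Corollary 2.** *Given a game, a state $s$ and a rational $\epsilon>0$ in binary, computing $V_0(s)$ within $\epsilon$ is in $\mathrm{TFNP}$. That is, a certificate of polynomial length always exists and can be checked in polynomial time, and any accepted certificate yields such an approximation. Hence, given also a rational $c$, distinguishing $V_0(s)\ge c+\epsilon$ from $V_0(s)\le c-\epsilon$ is in $\mathrm{NP}\cap\mathrm{coNP}$ as a promise problem.*

## 6. Conclusion

We have shown that the horizon is not an intrinsic cost of approximate planning in finite MDPs. A regularized policy with a small concentrability coefficient makes the problem well conditioned. Such a policy can be carried from one MDP to its square, and its computation can be made independent of all numerical data.

The result has limits. We did not optimize the polynomial, whose degree is high, so it improves on earlier bounds only when the horizon and the inverse probabilities are very large. The error is also relative to the range of the values. An exact solution can depend on cancellations between nearly equal values, which squaring does not preserve. Handling such cancellations is the remaining step toward a strongly polynomial algorithm for MDPs.

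## References

- Allamigeon, X., Benchimol, P., Gaubert, S., and Joswig, M. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2018.
- Amortila, P., Foster, D. J., and Krishnamurthy, A. Scalable online exploration via coverability. *ICML*, 2024.
- Asadi, A., Chatterjee, K., Saona, R., and Svoboda, J. Concurrent stochastic games with stateful-discounted and parity objectives: complexity and algorithms. *FSTTCS*, 2024.
- Bewley, T. and Kohlberg, E. The asymptotic theory of stochastic games. *Math. Oper. Res.*, 1976.
- Bose, S., Ibsen-Jensen, R., and Totzke, P. Bounded-memory strategies in partial-information games. *LICS*, 2024.
- van den Brand, J., Lee, Y. T., Liu, Y. P., Saranurak, T., Sidford, A., Song, Z., and Wang, D. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. *STOC*, 2021.
- Chaiken, S. A combinatorial proof of the all minors matrix tree theorem. *SIAM J. Algebraic Discrete Methods*, 1982.
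- Diakonikolas, I., Tzamos, C., and Kane, D. M. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. *STOC*, 2023.
- Edmonds, J. and Karp, R. M. Theoretical improvements in algorithmic efficiency for network flow problems. *J. ACM*, 1972.
- Fearnley, J. Exponential lower bounds for policy iteration. *ICALP*, 2010.
- Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. The statistical complexity of interactive decision making. arXiv preprint, 2021.
- Frank, A. and Tardos, É. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 1987.
- Frederiksen, S. K. S. and Miltersen, P. B. Approximating the value of a concurrent reachability game in the polynomial time hierarchy. *ISAAC*, 2013.
- Freidlin, M. I. and Wentzell, A. D. *Random Perturbations of Dynamical Systems*. Springer, 1984.
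- Geist, M., Scherrer, B., and Pietquin, O. A theory of regularized Markov decision processes. *ICML*, 2019.
- Grassmann, W. K., Taksar, M. I., and Heyman, D. P. Regenerative analysis and steady state distributions for Markov chains. *Oper. Res.*, 1985.
- Graur, A., Sidford, A., and Tu, T.-W. Randomization for faster exact optimization of discounted Markov decision processes. arXiv:2606.05110, 2026.
- Hansen, K. A., Koucký, M., Lauritzen, N., Miltersen, P. B., and Tsigaridas, E. P. Exact algorithms for solving stochastic games. *STOC*, 2011.
- Hazan, E., Kakade, S., Singh, K., and Van Soest, A. Provably efficient maximum entropy exploration. *ICML*, 2019.
- Hollanders, R., Delvenne, J.-C., and Jungers, R. M. The complexity of policy iteration is exponential for discounted Markov decision processes. *CDC*, 2012.
- Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
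- Lenstra, A. K., Lenstra, H. W., and Lovász, L. Factoring polynomials with rational coefficients. *Math. Ann.*, 1982.
- Linial, N., Samorodnitsky, A., and Wigderson, A. A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. *Combinatorica*, 2000.
- Madani, O., Thorup, M., and Zwick, U. Discounted deterministic Markov decision processes and discounted all-pairs shortest paths. *SODA*, 2009.
- Mertens, J.-F. and Neyman, A. Stochastic games. *Int. J. Game Theory*, 1981.
- Oliu-Barton, M. New algorithms for solving zero-sum stochastic games. *Math. Oper. Res.*, 2021.
- Post, I. and Ye, Y. The simplex method is strongly polynomial for deterministic Markov decision processes. *Math. Oper. Res.*, 2015.
- Puterman, M. L. *Markov Decision Processes*. Wiley, 1994.
- Scherrer, B. Improved and generalized upper bounds on the complexity of policy iteration. *Math. Oper. Res.*, 2016.
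- Shapley, L. S. Stochastic games. *PNAS*, 1953.
- Solan, E. Continuity of the value of competitive Markov decision processes. *J. Theoret. Probab.*, 2003.
- Ye, Y. A new complexity result on solving the Markov decision problem. *Math. Oper. Res.*, 2005.
- Ye, Y. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Math. Oper. Res.*, 2011.
- Zhong, H. and Ye, Y. Policy iteration is not polynomial for deterministic Markov decision processes: the price of algorithmic anarchy. arXiv:2609.40147, 2026.

## A. Proofs of sections 2 and 3

We start with the formula for occupancies.

**Proof of Lemma 1.** Let $q(s,s')=\sum_a\pi(a|s)p(s'|s,a)$. A forest rooted at a set of vertices assigns to every other vertex $s$ a successor $F(s)\neq s$, in such a way that following successors always leads to a root. Its weight is the product of the $q(s,F(s))$. The all-minors matrix-tree theorem gives
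$$d_\pi(s)=\frac{\text{total weight of the forests rooted at }\{\partial,s\}\text{ in which }s_0\text{ leads to }s}{\text{total weight of the forests rooted at }\{\partial\}}.$$
Expand each factor $q$, and multiply the numerator by $\pi(a|s)$. A monomial selects one action at every state and one of $n$ successors at every non-root state, so there are at most $m^n$ monomials. The forest that sends every state to $\partial$ has positive weight, so $D>0$. ∎

Next, we analyze one run of the scheme.

**Proof of Proposition 1.** Write $f=f_\pi$ and $d=d_\pi$, and define
$$A_s(\mu)=t\ell_s(\mu)+\Big\langle\mu,\tfrac1{f(s,\cdot)}+[pu](s,\cdot)\Big\rangle-u(s).$$
This function is concave, and $A_s(\pi_s)=0$. We also have $u(s_0)=tR(\pi)+\sum_ef(e)/f(e)=tR(\pi)+m$. Applying Eq. (1) to the reward that includes the bonus gives, for any $\sigma$,
$$t\big(R(\sigma)-R(\pi)\big)+\sum_e\Big(\frac{f_\sigma(e)}{f(e)}-1\Big)=\sum_sd_\sigma(s)A_s(\sigma_s).\tag{3}$$

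Suppose that the scheme stops. Then $A_s(\mu)\le\frac12\sum_a\mu(a)/f(s,a)$ for all $s$ and $\mu$. The right side of Eq. (3) is thus at most $\frac12\sum_ef_\sigma(e)/f(e)$, which proves Eq. (2).

Suppose instead that the scheme updates the state $s$, and let $\pi'$ be the new policy. The test gives $A_s(\mu)>x/(2d(s))$. Since $x\ge1$, we have $\alpha\le\beta$. Since $\mu(a)/\pi(a|s)\le x$, we have
$$\pi_s\le\pi_s+\alpha\mu\le(1+\beta)\pi_s .$$
Apply Lemma 1 with the unnormalized weights $\pi_s+\alpha\mu$. Each monomial is multiplied by a factor in $[1,1+\beta]$, so
$$\frac1{1+\beta}\le\frac{f_{\pi'}(e)}{f(e)}\le1+\beta\qquad\text{for all }e.\tag{4}$$
By concavity of $A_s$, the right side of Eq. (3) for $\sigma=\pi'$ is at least
$$d_{\pi'}(s)\,\frac\alpha{1+\alpha}\,A_s(\mu)\ge\frac{\beta}{2(1+\beta)^2}\ge\frac\beta4 .$$
We now use $\ln(1+y)\ge y-y^2$, valid for $|y|\le\frac12$, with $y=f_{\pi'}(e)/f(e)-1$. By Eq. (4), $|y|\le\beta$. Hence
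$$\Phi_t(\pi')-\Phi_t(\pi)\ge\frac\beta4-m\beta^2=\frac1{64m}.$$

For $t=0$, Eq. (2) says that $\pi$ is centered. The number of updates is bounded because $\Phi_0(\sigma)-\Phi_0(\pi_0)\le m\ln C_p(\pi_0)$ for all $\sigma$. ∎

Then we bound the cost of increasing $t$.

**Proof of Proposition 2.** Since $\ln y\le y-1$, we have for all $t$, $\sigma$ and positive $\pi$
$$\Phi_t(\sigma)-\Phi_t(\pi)\le t\big(R(\sigma)-R(\pi)\big)+\sum_e\frac{f_\sigma(e)}{f_\pi(e)}-m.\tag{5}$$

Let $\pi_0$ be the centered policy. Suppose that we know $t_0>0$ with $t_0(R_*-R(\pi_0))\le4m$. Eq. (5) bounds the possible increase of $\Phi_{t_0}$ by $5m$, so $\mathrm{BPI}(t_0)$ makes $O(m^2)$ updates.

Next, suppose that $\pi$ satisfies Eq. (2) at $t$. Then Eq. (5) at $2t$ bounds the possible increase of $\Phi_{2t}$ by $2m-m=m$. Each doubling of $t$ thus costs at most $64m^2$ updates. After $k$ doublings, Eq. (2) gives
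$$R_*-R(\pi)\le\frac m{2^kt_0}.\tag{6}$$

For (ii), take $t_0=1/G$, the case $G=0$ being trivial.

For (i), define the advantage and its largest weighted value by
$$h(s,a)=r(s,a)+[pv_{\pi_0}](s,a)-v_{\pi_0}(s),\qquad g=\max_ef_{\pi_0}(e)h(e).$$
We have $g\ge0$, because the advantages average to zero at each state. By Eq. (1) and centering,
$$R(\sigma)-R(\pi_0)=\sum_ef_\sigma(e)h(e)\le2mg\qquad\text{for all }\sigma.$$
If $g=0$, then $\pi_0$ is optimal. Otherwise, $t_0=1/g$ is a valid choice.

It remains to compare $g$ with the range. Let $(s,a)$ attain the maximum defining $g$, and let $\pi'$ be obtained from $\pi_0$ by doubling the weight of $a$ at $s$. As in Eq. (4), $d_{\pi'}(s)\ge d_{\pi_0}(s)/2$. Eq. (1) then gives
$$R(\pi')-R(\pi_0)=d_{\pi'}(s)\,\frac{\pi_0(a|s)}{1+\pi_0(a|s)}\,h(s,a)\ge\frac g4 .$$
So $g\le4(R_*-\min_\sigma R(\sigma))$, and $k=\lceil\log_2(4m/\epsilon)\rceil$ doublings suffice in Eq. (6). A final greedy step makes the policy deterministic without decreasing its value. ∎

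## B. Proofs of section 4

We first show that occupancies are approximately squared.

**Proof of Lemma 2.** For nonnegative numbers $y_1,\dots,y_M$, we have
$$\frac1M\Big(\sum_iy_i\Big)^2\le\sum_iy_i^2\le\Big(\sum_iy_i\Big)^2 .$$
Each monomial of Lemma 1 has at most $2n$ factors. Its value at $(p',\pi')$ is thus within a factor $\kappa^{2n}$ of the square of its value at $(p,\pi)$. So $N_e'$ lies between $\kappa^{-2n}m^{-n}N_e^2$ and $\kappa^{2n}N_e^2$, and the same holds for $D$. Write $f'$ for occupancies under $p'$, and let $\Gamma=\kappa^{4n}m^n$. We obtain
$$f'_{\pi'}(e)\ge\Gamma^{-1}f_\pi(e)^2 .$$
A deterministic policy $\sigma$ is its own square, so the same argument gives $f'_\sigma(e)\le\Gamma f_\sigma(e)^2$. The maximum in Def. 1 is attained by a deterministic policy, and the result follows. ∎

Next, we analyze the sequence of kernels.

**Proof of Theorem 1.** We show that each of the $K+2$ runs starts from a policy whose concentrability coefficient is $2^{O(n\log m)}$. The iteration bound then follows from Prop. 1, since $K=O(\log\log(4/p_{\min}))$.

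In the first run, the nonzero entries of $p_K$ are at least $1/(n+1)$, and the policy is uniform. Every nonzero monomial of Lemma 1 lies in $[(2m)^{-n},1]$. This also holds for any deterministic policy. So all nonzero occupancies of these policies lie between $(2m)^{-2n}$ and $(2m)^{2n}$, and the coefficient is at most $(2m)^{4n}$.

For the runs of step 2, note that $w_k$ equals $w_{k+1}^2$ or $w_{k+1}^2/2$. A row has at most $n+1$ entries, so after normalization
$$\tfrac12\,p_{k+1}^2\le p_k\le2(n+1)\,p_{k+1}^2 .$$
The new policy lies between $\pi^2$ and $|\mathcal A|\pi^2$. Lemma 2 applies with $\kappa=4m$, and the previous policy has coefficient at most $2m$.

In the last run, the entries of $p_0$ and $p$ are within a factor $16$. By Lemma 1, the coefficient changes by a factor $2^{O(n)}$.

Finally, consider an entry of $p$. We compute the numbers $2^{-2^i}$ by repeated squaring until they fall below it. The binary digits of $z=\lfloor-\log_2p\rfloor$ then follow by bisection. Each $w_k$ is obtained from $w_{k+1}$ and one digit. This takes $O(K+1)$ operations per entry. ∎

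We now recall how exponents are compressed.

**Proof of Lemma 3.** We use the following result of Lenstra et al. (1982). Given a rational vector $a'\in\mathbb Q^N$ and a rational $\delta\in(0,1)$, one can find in polynomial time a vector $y\in\mathbb Z^N$ and an integer $q$ such that
$$1\le q\le\bar q:=2^{N^2}\delta^{-N}\qquad\text{and}\qquad\|qa'-y\|_\infty\le\delta .$$
We take $\delta=1/(4Q)$.

Let $\zeta^1=\zeta$. While $\zeta^k\ne0$, let $a=\zeta^k/\|\zeta^k\|_\infty$. By bisection with sign queries, compute a rational vector $a'$ with $\|a'-a\|_\infty\le\delta/\bar q$. The above result yields $q_k$ and $y^k$ with $\|q_ka-y^k\|_\infty\le\frac1{2Q}$. Set
$$\zeta^{k+1}=q_k\zeta^k-\|\zeta^k\|_\infty\,y^k .$$

If $a_i\in\{0,\pm1\}$, then $y^k_i=q_ka_i$ by integrality, so $\zeta_i^{k+1}=0$. The support therefore shrinks strictly, and there are at most $N$ rounds. Each coordinate of each $\zeta^k$ is an integer linear form in $\zeta$ with coefficients of polynomial length. All the required comparisons are thus sign queries.

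Let $\|b\|_1\le Q$. We have
$$q_k\langle b,\zeta^k\rangle=\|\zeta^k\|_\infty\langle b,y^k\rangle+\langle b,\zeta^{k+1}\rangle,\qquad|\langle b,\zeta^{k+1}\rangle|\le\tfrac12\|\zeta^k\|_\infty .$$
So $\langle b,\zeta\rangle$ has the sign of the first nonzero integer $\langle b,y^k\rangle$, and it is zero if there is none. Since $|\langle b,y^k\rangle|\le Q\bar q$, the vector $z=\sum_k(2Q\bar q)^{N-k}y^k$ gives the same sign. ∎

We can now prove the main result.

**Proof of Theorem 2.** Fix $s_0$. We first compute a centered policy in $\mathrm{poly}(m)$ operations.

*Compression.* For each of the at most $m(n+1)$ nonzero entries of $p$, define
$$\zeta(j|e)=\log_2\frac{\max_{j'}p(j'|e)}{p(j|e)} .$$
We never compute these numbers. The sign of $\langle b,\zeta\rangle$ is found by comparing a product of powers of these ratios with $1$. By repeated squaring, this takes a number of operations polynomial in the bit length of $b$.

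Apply Lemma 3 with $Q=4n$ to obtain $z$. Taking unit vectors for $b$ shows that $z\ge0$, and that $z$ has the same zeros as $\zeta$. In particular, $z$ has a zero in each row.

Let $\Lambda=\lceil n\log_2(m(n+1))\rceil$ and $B=2\Lambda+2$. Let $\tilde p$ be the kernel with the support of $p$ and with rows proportional to $2^{-Bz}$. It is computed by repeated squaring, and $\log\log(4/\tilde p_{\min})\le\mathrm{poly}(m)$. Write $\tilde f$ for its occupancies.

By Thm. 1, we obtain a centered policy for $\tilde p$ in $\mathrm{poly}(m)$ operations. For each pair $e$, apply Prop. 2(i) to $\tilde p$, with the indicator of $e$ as the reward and with accuracy $\frac12$. This gives a deterministic policy $\sigma_e$ such that
$$\tilde f_{\sigma_e}(e)\ge\tfrac12\max_\sigma\tilde f_\sigma(e)>0 .$$

*Transfer.* Let $\sigma$ be deterministic with $f_\sigma(e)>0$. This condition depends only on the support, so it is the same for $p$ and $\tilde p$. Identify each nonzero monomial of Lemma 1 with the indicator vector $b$ of its kernel entries, so that $\|b\|_1\le n$. Define
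$$\tau_\sigma(\zeta)=\min_{b\text{ in }D}\langle b,\zeta\rangle-\min_{b\text{ in }N_e}\langle b,\zeta\rangle .$$
We have $2^{-\zeta}/(n+1)\le p\le2^{-\zeta}$. The same holds for $\tilde p$ with $Bz$ in place of $\zeta$. Lemma 1 then gives
$$|\log_2f_\sigma(e)-\tau_\sigma(\zeta)|\le\Lambda,\qquad|\log_2\tilde f_\sigma(e)-B\tau_\sigma(z)|\le\Lambda.\tag{7}$$
The second inequality and the choice of $\sigma_e$ imply
$$\tau_\sigma(z)-\tau_{\sigma_e}(z)\le\frac{2\Lambda+1}{B}<1 .$$
The left side is an integer, so it is at most $0$.

By Lemma 3, the minimizers in the definition of $\tau$ are the same for $z$ and $\zeta$. Hence there is a single integer vector $b$, with $\|b\|_1\le4n$, such that $\tau_\sigma-\tau_{\sigma_e}$ equals $\langle b,z\rangle$ at $z$ and $\langle b,\zeta\rangle$ at $\zeta$. By Lemma 3 again, $\tau_\sigma(\zeta)\le\tau_{\sigma_e}(\zeta)$. The first inequality in Eq. (7) now gives
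$$f_{\sigma_e}(e)\ge2^{-2\Lambda}\max_\sigma f_\sigma(e).$$

*Centering.* Let $\bar\pi$ be the policy whose occupancy under $p$ is $\frac1m\sum_ef_{\sigma_e}$. It is positive, and $C_p(\bar\pi)\le m2^{2\Lambda}$. By Prop. 1, $\mathrm{BPI}(0)$ centers it in $O(nm^2\log m)$ iterations.

*Optimization.* Apply Prop. 2, taking
$$G=\frac{\max r-\min r+U_\Omega-L_\Omega}{1-\gamma}$$
in case (ii). This gives a policy $\pi^{s_0}$ that meets the required bound at $s_0$. Extend it to the removed states by an arbitrary deterministic choice.

Repeat this for every initial state, and let $v=\max_{s_0}v_{\pi^{s_0},\Omega}$. At each state $s$, let $\pi$ act as one of the policies attaining this maximum at $s$. By monotonicity, $T_{\pi,\Omega}v\ge v$, so $v_{\pi,\Omega}\ge v$. Thus $\pi$ meets the bound at all states, and it is deterministic in case (i). ∎

Lastly, we treat the average reward.

**Proof of Corollary 1.** Let $P_{\min}$ be the smallest nonzero transition probability. Set
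$$\theta=\frac\epsilon3\Big(\frac{P_{\min}}m\Big)^n,\qquad\gamma=\frac1{1+\theta},$$
so that $1-\gamma=\gamma\theta$.

Fix a deterministic policy $\pi$ and an initial state $s_0$, and view $\theta$ as a variable. In Lemma 1, the powers of $\gamma$ cancel, and
$$(1-\gamma)\,d_\pi(s)=\frac{\hat N_s(\theta)}{\hat D(\theta)} .$$
Here $\hat N_s$ and $\hat D$ are polynomials with nonnegative coefficients, and $\sum_s\hat N_s=\hat D$. The average reward of $\pi$ is the limit of $(1-\gamma)v_\pi(s_0)$ as $\theta\to0$. It is obtained by keeping only the terms whose degree is the lowest degree of $\hat D$.

The lowest nonzero coefficient of $\hat D$ is at least $P_{\min}^n$, and all its coefficients sum to at most $m^n$. At our value of $\theta$, the terms of higher degree thus make up at most a fraction $\epsilon/3$ of $\hat D$. So $(1-\gamma)v_\pi(s_0)$ is within $\epsilon/3$ of the average reward of $\pi$.

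Some deterministic policy is optimal for the average reward (Puterman, 1994). Applying Thm. 2(i) with accuracy $\epsilon/3$ concludes the proof. ∎

## C. Proofs of section 5

We first show that the scheme tolerates rounding.

**Proof of Theorem 3.** We store policies as positive floating-point weights.

*Evaluation.* Occupancies can be computed without subtraction, by the state elimination of Grassmann et al. (1985). Let $q$ be the transition matrix of the policy, including the exit state. Eliminating a state $j$ replaces each remaining entry $q(i,i')$ by
$$q(i,i')+\frac{q(i,j)\,q(j,i')}{\sum_{l\ne j}q(j,l)},$$
where the sum runs over the remaining states and $\partial$. This preserves the expected numbers of visits to the remaining states.

To compute $d_\pi(s)$ for $s\neq s_0$, eliminate all states except $s_0$ and $s$. The probability of reaching $s$ from $s_0$ is then
$$\frac{q(s_0,s)}{q(s_0,s)+q(s_0,\partial)} .$$
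Eliminate $s_0$ as well, and divide this probability by the resulting $q(s,\partial)$. For $s=s_0$, eliminate all other states and return $1/q(s_0,\partial)$. Since the rewards are nonnegative, $R(\pi)=\sum_ef_\pi(e)r(e)$ needs no subtraction either.

Measure the error on a positive number by the absolute logarithm of its ratio to the exact value. The error of a sum, product or quotient is at most the sum of the errors of its operands, plus the rounding error. After $J$ operations with $b$-bit mantissas, it is $O(2^{J-b})$. The bit length of the exponents grows by at most a constant per operation. Thus $f_\pi$ and $R(\pi)$ can be computed to any relative accuracy $\eta$ in time polynomial in the input length and in $\log(1/\eta)$.

*Updates.* We replace an iteration of $\mathrm{BPI}(t)$ by a direct search. For each pair, form the candidate policy that multiplies its weight by $1+\beta$. Estimate the change in $\Phi_t$ within $\frac1{512m}$, including the effect of rounding the new weight. Accept a candidate if its estimate is at least $\frac1{128m}$.

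An accepted candidate increases $\Phi_t$ by at least $\frac1{256m}$, so all the update counts grow by a factor of at most four. If the stopping test of $\mathrm{BPI}(t)$ fails, then it fails for a deterministic $\mu$. By Prop. 1, one of the candidates then gains at least $\frac1{64m}$, so some candidate is accepted. Hence, when none is accepted, the stored policy satisfies Eq. (2) exactly.

*Centering.* Run the scheme of Thm. 1. The integers $z$ are computed from the input exponents, and $K$ is at most polynomial in the input length. Rounding the squared weights changes $\kappa$ only by a constant factor. An update changes an exponent by $O(1)$, and a squaring doubles it. All exponents therefore keep polynomial length.

*Optimization.* Let $\pi_0$ be the centered policy. If all reachable rewards are zero, we are done. Otherwise, $0<R(\pi_0)\le R_*\le2mR(\pi_0)$. Choose a power of two $t_0$ with $t_0R(\pi_0)\in[\frac12,2]$. Then $t_0(R_*-R(\pi_0))\le4m$, as required in the proof of Prop. 2. By Eq. (6), $O(\log(m/\epsilon))$ doublings give $R(\pi)\ge(1-\epsilon/2)R_*$.

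Throughout, $tR_*\le\mathrm{poly}(m/\epsilon)$. Computing the occupancies to relative accuracy $1/\mathrm{poly}(m/\epsilon)$ therefore gives $\Phi_t$ to the required additive accuracy. Return $\pi$ and an estimate of $R(\pi)$ of relative error $\epsilon/2$. ∎

We finish with the certificate for games.

**Proof of Corollary 2.** We may assume $\epsilon<1$. Let $\eta=\epsilon/8$. By the third result quoted in Sec. 5, we can choose $\lambda=2^{-z}$, with $z$ of polynomial bit length, such that $|V_\lambda(s)-V_0(s)|\le\eta$.

For a stationary strategy $x$ of the maximizer, let $\underline V(x)$ be the normalized discounted payoff that it guarantees from $s$. Define $\overline V(y)$ similarly for a strategy $y$ of the minimizer. Then
$$\underline V(x)\le V_\lambda(s)\le\overline V(y).$$

*Verification.* The certificate is a pair $(x,y)$ given by floating-point weights. The number $1-\underline V(x)$ is the optimal value of an MDP controlled by the minimizer. At a state $i$ and for an action $b$, its exit probability is $\lambda$, and its transition probabilities and reward are
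$$(1-\lambda)\sum_ax(a|i)P(j|i,a,b)\qquad\text{and}\qquad\lambda\sum_ax(a|i)\big(1-r(i,a,b)\big).$$
Unequal action sets are handled by duplicating actions.

All these numbers are nonnegative, and they can be computed in floating point to polynomially many bits. By Lemma 1, a relative error $\eta'$ on them changes the optimal value by a factor $(1+\eta')^{O(n)}$. So Thm. 3 yields an estimate $\underline E$ of $\underline V(x)$ within $\eta$ in polynomial time. In the same way, we obtain an estimate $\overline E$ of $\overline V(y)$ within $\eta$.

The verifier accepts if $\overline E-\underline E\le6\eta$, and it then outputs $\underline E$. In that case,
$$\underline E-\eta\le V_\lambda(s)\le\underline E+7\eta,$$
so $|\underline E-V_0(s)|\le8\eta=\epsilon$.

*Existence.* Start from optimal stationary strategies for $\lambda$, and mix each with the uniform strategy, with weight $\eta\lambda$. The normalized payoff is the expected reward of the last stage, when the game is stopped after each stage with probability $\lambda$. The expected number of stages is $1/\lambda$, so a given player uses the uniform component with probability at most $\eta$. Each guarantee therefore worsens by at most $\eta$.

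All probabilities are now at least $\eta\lambda$ divided by the number of actions, so their exponents have polynomial length. Round their mantissas to relative accuracy $\eta/(c_0n)$, for a large enough constant $c_0$. By Lemma 1, each guarantee worsens by at most another $\eta$. The resulting pair has polynomial length and satisfies $\overline V(y)-\underline V(x)\le4\eta$, so it is accepted.

For the promise problem, apply this with accuracy $\epsilon/2$. The output of any accepted certificate lies on the same side of $c$ as $V_0(s)$, so it certifies either answer. ∎
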